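# Ordered Interactive Diffusions for Global Optimization of Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that an interaction among parallel annealing processes removes both the logarithmic cooling schedule and the exponential dependence on dimension for smooth submodular objectives on $[0,1]^n$. Such objectives may have exponentially many local minima. We assume partial derivatives bounded by $1$, Hessian norm at most $\Lambda$, and a steepest descent direction that does not point out of the cube. The processes form a chain anchored at two opposite corners. Neighbors attract each other linearly, and a hard-core repulsion keeps them in coordinatewise order. Under any cooling schedule that tends to zero, the limiting expected error, averaged over $N\ge\Lambda$ processes, is at most $4n\sqrt{\Lambda/N}$. The relaxation rate does not depend on $n$. If the objective also grows quadratically away from its minimizer, with a fixed condition number, then $O(\log(n/\eta))$ processes locate the minimizer to within $\eta$ in time $O(\log(n/\eta))$. Independent annealing and replica exchange need work exponential in $n$ on the same class, under every bounded temperature schedule.

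**Keywords** Diffusions · Simulated annealing · Parallel computing · Submodular functions

## 1 Introduction

In its diffusion form, simulated annealing follows the steepest descent direction under a slowly vanishing noise [1, 2]. To guarantee convergence to global minima, the temperature must in general decrease like $c/\log t$, where $c$ is determined by the deepest trap [3]. In high dimension, reaching a good solution can take exponentially long.

Sun and Garcia [4] proposed to shorten the search by letting two annealing processes interact, with one repelled by the density of the other. They closed with two questions. How does the gain depend on the number of processes? Does it help to combine repulsion with attraction?

We answer both questions for smooth *submodular* objectives, that is, those with nonpositive mixed second derivatives. Our interaction uses only the positions of the processes, which we call threads. Under the regularity conditions (1)–(3) below, we prove the following.

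- A mean error of $\varepsilon n$ is reached by $O(\Lambda\varepsilon^{-2})$ threads in time $O(\varepsilon^{-2}\log(2\Lambda/\varepsilon))$, once the temperature is below a multiple of $\varepsilon^5/\Lambda^2$. None of these three quantities depends on $n$, and no lower bound on the temperature is needed (Corollary 4.1).
- Under quadratic growth, the error of the middle thread decreases exponentially in the number of threads, provided the noise vanishes (Theorem 5.1).
- Even under quadratic growth, independent annealing needs work exponential in $n$. So do replica exchange and the averaged process of [4] (Theorem 3.1).

We also show that, for this interaction, the order $\varepsilon^{-2}$ is sharp for the mean error and that submodularity cannot be weakened in any class closed under adding separable functions.

Earlier results on interacting or parallel annealing are of a different kind. Chaudru de Raynal et al. [5] prove that repulsion shortens exit times under a global contraction condition. Mutually attracting replicas were proposed in [6], and their analysis in [7] retains logarithmic cooling. Swarm gradient dynamics are studied in a mean-field limit in [8]. Recent work treats restarts [9] and obtains tempering bounds that are polynomial in the inverse temperature for a fixed objective [10]. We know of no earlier dimension-independent guarantee for a diffusion method on the class considered here.

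That submodular functions can be minimized in polynomial time by other means is known. Bach [11] reduces the problem to a convex one over measures, using monotone couplings. Axelrod, Liu and Sidford [12] need $n\,\mathrm{poly}(1/\varepsilon)$ function values, up to logarithms and without smoothness. An ordered chain is a discrete monotone coupling, and inequality (12) below is the continuous form of Edmonds' greedy inequality [11, 13].

The idea of anchoring a chain of copies comes from spatial coupling in coding theory [14]. Coupled vector recursions converge to a prescribed fixed point when it minimizes a potential [15], and coupled scalar recursions are governed by the global minimizers of their potential [16]. Related ideas are front propagation [17] and the minimality of monotone solutions of scalar elliptic equations [18]. Our contribution is a pair of inequalities, Theorem 3.2 and Lemma 5.1, that control the dynamics in any dimension when the minimizer is unknown.

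The paper is organized as follows. Section 2 defines the process. Section 3 studies escape from suboptimal regions. Section 4 proves global convergence, and Sect. 5 obtains a faster rate under quadratic growth. Section 6 gives a discrete implementation, and Sect. 7 concludes.

## 2 Framework

We minimize $U\in C^2(I)$ over $I=[0,1]^n$ and write $U_*=\min U$. The Euclidean norm is $|\cdot|$. Inequalities between vectors, the minimum $\wedge$ and the positive part are taken coordinatewise. The bottom and top corners of $I$ are $\mathbf 0$ and $\mathbf 1$. Unless stated otherwise, we assume that for some $\Lambda\ge1$,

$$\partial_k\partial_lU\le0\quad(k\ne l),\tag{1}$$

$$|\partial_kU|\le1,\qquad\|\nabla^2U\|\le\Lambda,\tag{2}$$

$$\nabla U(\mathbf 0)\le0\le\nabla U(\mathbf 1),\tag{3}$$

where $\|\cdot\|$ is the spectral norm. By (2), $U-U_*\le n$, so $n$ is the natural scale for errors. We use (1) in the form

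$$x\le x',\quad x_k=x_k'\quad\Longrightarrow\quad\partial_kU(x)\ge\partial_kU(x').\tag{4}$$

By (3) and (4), $\partial_kU\le0$ on the face $x_k=0$ and $\partial_kU\ge0$ on the face $x_k=1$. Hence $\nabla U$ vanishes at every minimizer.

Condition (1) places no restriction on the diagonal of the Hessian. It holds for $\sum_ku_k(x_k)+\sum_{k,l}\phi_{kl}(x_k-x_l)$ with arbitrary smooth $u_k$ and convex $\phi_{kl}$. Condition (3) can always be arranged by a change of variables. Put $\chi(u)=\sin^2(\pi u/2)$. If $U$ satisfies (1) and (2), then $\frac2\pi U(\chi(x_1),\dots,\chi(x_n))$ satisfies (1)–(3) with $\pi(1+\Lambda/2)$ in place of $\Lambda$.

Some results also assume *quadratic growth*: for some $x_*\in I$ and $\mu>0$,

$$U(x)-U_*\ge\mu|x-x_*|^2\qquad(x\in I).\tag{5}$$

This still allows exponentially many local minima. It forces $\mu\le\Lambda/2$.

### 2.1 Ordered Interactive Diffusions

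The state space of $N$ threads is the convex polytope

$$\mathcal P=\{x=(x^1,\dots,x^N):\ \mathbf 0\le x^1\le\dots\le x^N\le\mathbf 1\}.$$

Set $x^0=\mathbf 0$ and $x^{N+1}=\mathbf 1$, and define the gaps $\delta^i=x^{i+1}-x^i\ge0$ for $0\le i\le N$. For an attraction strength $\kappa>0$, the energy is

$$H(x)=\sum_{i=1}^NU(x^i)+\frac\kappa2Q,\qquad Q=\sum_{i=0}^N|\delta^i|^2.\tag{6}$$

Its gradient $g=\nabla H$ has components

$$g^i=\nabla U(x^i)-\kappa(\delta^i-\delta^{i-1}).\tag{7}$$

Given a bounded measurable temperature schedule $T(t)\ge0$, the process is

$$dX^i=\big[-\nabla U(X^i)+\kappa(X^{i+1}-2X^i+X^{i-1})\big]dt+\sqrt{2T(t)}\,dW^i+dK^i.\tag{8}$$

The $W^i$ are independent standard Brownian motions. The term $K$ is normal reflection in $\mathcal P$: it has bounded variation, and $dK=\nu_t\,d|K|$ with $\nu_t$ an inward normal at $X(t)$. It pushes two neighbors apart when one of their coordinates is about to cross. Since $\mathcal P$ is convex and the drift is Lipschitz, (8) has a unique strong solution from every initial state in $\mathcal P$ [19].

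We measure performance by

$$\mathcal E(x):=\frac{H(x)-NU_*}{Nn}\ \ge\ \frac1{Nn}\sum_{i=1}^N\big(U(x^i)-U_*\big).\tag{9}$$

The first lemma says that the repulsion never increases the energy.

**Lemma 2.1** *If $\nu$ is an inward normal to $\mathcal P$ at $x$, then $\nabla H(x)\cdot\nu\le0$.*

*Proof* Inward normals are nonnegative combinations of the gradients of the active constraints $\delta^i_k\ge0$. Suppose $\delta^i_k=0$. If $0<i<N$, then (4) gives

$$g_k^{i+1}-g_k^i=\partial_kU(x^{i+1})-\partial_kU(x^i)-\kappa(\delta_k^{i+1}+\delta_k^{i-1})\le0.$$

If $i=0$, then $x^1_k=0$ and $g_k^1=\partial_kU(x^1)-\kappa\delta^1_k\le0$. If $i=N$, then $x_k^N=1$ and $-g_k^N=-\partial_kU(x^N)-\kappa\delta_k^{N-1}\le0$. □

In particular, the noise-free flow $\dot x=-\nabla H(x)$ stays in $\mathcal P$ without reflection. The repulsion acts only against the noise.

## 3 Local Escape Problem

We first show that the class is hard for annealing without attraction. We then show that the energy $H$ has no traps far above $NU_*$.

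### 3.1 Escape Time Without Attraction

Consider a process reflected normally in $I$ that satisfies

$$dY=-\gamma_t\nabla U(Y)\,dt+\sqrt{2T_t}\,dW+dK.\tag{10}$$

The bounded scalar gain $\gamma_t$ and the temperature $T_t\in[0,T_{\max}]$ may be any progressively measurable processes. They may depend on $U$ and on other threads.

This covers annealing under any bounded schedule. It covers each thread of replica exchange, viewed as an exchange of temperatures. It also covers the slow process of [4] on the cube, in the limit of separated time scales analyzed there, because the gradient of a Gibbs density is a scalar multiple of $\nabla U$.

Let $n=2m$ and $\phi(u)=(u-\frac34)_+^3$. For a set $A$ of $m$ coordinates, define

$$M_1=\frac1m\sum_{k\in A}\chi(x_k),\qquad M_2=\frac1m\sum_{k\notin A}\big(1-\chi(x_k)\big),\qquad U_A=-m\big(\phi(M_1)+\phi(M_2)\big).$$

**Theorem 3.1** *Each $U_A$ satisfies (1)–(3) and (5) with $\Lambda=5$ and $\mu=1/64$. Let $A$ be drawn uniformly at time $0$, independently of $Y(0)$, and let $Y$ solve (10) with $U=U_A$. Then*

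$$\mathbb P\Big(\min_{s\le t}U_A(Y(s))<\min U_A+\frac n{128}\Big)\le(2+5T_{\max}t)\,e^{-n/64}.$$

*Proof* On $[0,1]$ we have

$$0\le\phi'\le\tfrac3{16},\qquad0\le\phi''\le\tfrac32,\qquad0\le\chi'\le\tfrac\pi2,\qquad|\chi''|\le\tfrac{\pi^2}2,$$

and $\chi'(0)=\chi'(1)=0$. These give (1)–(3). Convexity gives $\phi(1)-\phi(u)\ge(1-u)/64$. Together with $\chi(u)\ge u^2$ and $1-\chi(u)=\chi(1-u)$, this gives (5), with $x_*$ the indicator vector of $A$.

An error below $n/128$ requires both $M_1>3/4$ and $M_2>3/4$. Given $Y(0)$, the expectations of $M_1(Y(0))$ and $M_2(Y(0))$ sum to $1$. Let $M$ be one of the two whose expectation is at most $1/2$. Hoeffding's inequality for sampling without replacement [20] gives $M(Y(0))\le5/8$, except with probability $e^{-m/32}$.

Work on this event. Let $\xi=M(Y)-\frac12$, and let $\tau$ be the first time at which $\xi=\frac14$. Before $\tau$, the coordinates entering $M$ have no drift. Reflection does not affect $\xi$, since $\chi'$ vanishes at the endpoints. Because $\chi''=-\pi^2(\chi-\frac12)$,

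$$d\xi=-\pi^2T_t\,\xi\,dt+dL,\qquad d\langle L\rangle\le\frac{\pi^2T_t}{2m}\,dt,$$

where $L$ is a martingale.

Apply Itô's formula to $f(\xi)=\exp(m\xi_+^2)$, whose derivative is locally Lipschitz. The drift vanishes for $\xi<0$. For $\xi\ge0$ it is at most $\pi^2T_t(\frac12-m\xi^2)e^{m\xi^2}\le5T_{\max}$. Optional stopping bounds the conditional probability of $\{\tau\le t\}$ by

$$(e^{m/64}+5T_{\max}t)\,e^{-m/16}\le(1+5T_{\max}t)\,e^{-m/32}.$$

Adding the exceptional probability proves the claim. □

By a union bound, $N$ such threads succeed with constant probability only if $N(1+T_{\max}t)$ is exponential in $n$.

### 3.2 Absence of Traps for the Ordered Chain

The next lemma bounds the distance of a thread's value from the global minimum using only the gaps and the local forces.

**Lemma 3.1** *For every $x\in\mathcal P$ and $1\le j\le N$,*

$$U(x^j)-U_*\le\frac\kappa2\,\delta^{j-1}\cdot\delta^j+\frac\Lambda4Q+|g|\sqrt Q.\tag{11}$$

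*Proof* Let $x(u)$, $0\le u\le N+1$, interpolate $x^0,\dots,x^{N+1}$ linearly. Let $y$ be a global minimizer, and choose $u_k$ with $x_k(u_k)=y_k$.

The path $x(u)\wedge y$ runs from $\mathbf 0$ to $y$. Its $k$th coordinate equals $x_k(u)$ for $u<u_k$ and is constant afterwards. For $u<u_k$, (4) gives $\partial_kU(x(u)\wedge y)\ge\partial_kU(x(u))$. Since $x_k'\ge0$,

$$U(y)-U(\mathbf 0)\ge\sum_k\int_0^{u_k}\partial_kU(x(u))\,x_k'(u)\,du.\tag{12}$$

The same sum with all upper limits equal to $j$ is $U(x^j)-U(\mathbf 0)$. Hence, with oriented integrals,

$$U(x^j)-U_*\le\sum_k\int_{u_k}^j\partial_kU(x(u))\,x_k'(u)\,du.$$

We make two replacements in this sum. First replace $\partial_kU(x(u))$ by $\partial_kU(x^{[u]})$, where $[u]$ is the integer nearest to $u$. The total error is at most

$$\int_0^{N+1}\Lambda\,|u-[u]|\,|x'(u)|^2\,du=\frac\Lambda4Q.$$

Next, for $1\le i\le N$, replace $\partial_kU(x^i)$ by $b^i_k:=\kappa(\delta_k^i-\delta_k^{i-1})$. By (7) and the Cauchy–Schwarz inequality, the total error is at most

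$$\sum_{i,k}|g_k^i|\,\frac{\delta_k^{i-1}+\delta_k^i}2\le|g|\sqrt Q.$$

At the two ends, keep $b_k^0:=\partial_kU(\mathbf 0)\le0$ and $b_k^{N+1}:=\partial_kU(\mathbf 1)\ge0$.

What remains is $\sum_k(\psi_k(j)-\psi_k(u_k))$, where

$$\psi_k(u)=\frac\kappa2(\delta_k^0)^2+\int_{1/2}^ub_k^{[s]}\,x_k'(s)\,ds.$$

The integrals over the cells $[i-\frac12,i+\frac12]$ telescope, so

$$\psi_k(i+\tfrac12)=\frac\kappa2(\delta_k^i)^2\quad(0\le i\le N),\qquad\psi_k(j)=\frac\kappa2\,\delta_k^{j-1}\delta_k^j.$$

The function $\psi_k$ is monotone on each cell. It is nonincreasing on $[0,\frac12]$ and nondecreasing on $[N+\frac12,N+1]$. Its minimum is therefore attained at a half-integer, so $\psi_k(u_k)\ge0$. This proves (11). □

We deduce a Polyak–Łojasiewicz inequality [21] for $H$, up to an additive term.

**Theorem 3.2** *Let $N\ge\Lambda$ and $\kappa=\Lambda N$. Then, for every $x\in\mathcal P$,*

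$$\mathcal E(x)\le4\sqrt{\frac\Lambda N}+\frac{2|\nabla H(x)|^2}{\Lambda n}.\tag{13}$$

*Proof* Put $\alpha=\sqrt{\Lambda/N}\le1$, $q=\Lambda Q/n$ and $p=|g|^2/(\Lambda n)$. Sum (11) over $j$ and use $\sum_j\delta^{j-1}\cdot\delta^j\le Q$. Since $\sqrt{pq}\le p+q/4$,

$$\mathcal E\le\tfrac54q+\sqrt{pq}\le\tfrac32q+p.\tag{14}$$

It remains to bound $q$. Fix $k$, and write $Q_k=\sum_i(\delta_k^i)^2$ and $|g_k|^2=\sum_i(g_k^i)^2$. By (7),

$$\frac\kappa2\big((\delta_k^i)^2-(\delta_k^{i-1})^2\big)=\big(\partial_kU(x^i)-g_k^i\big)\frac{\delta_k^{i-1}+\delta_k^i}2.$$

We have $|\partial_kU|\le1$ and $\sum_i\delta_k^i=1$. So any two of the numbers $\frac\kappa2(\delta_k^i)^2$ differ by at most $1+|g_k|\sqrt{Q_k}$. Also $\min_i\delta^i_k\le1/N$ and $Q_k\le\max_i\delta_k^i$. Consequently,

$$\kappa Q_k^2\le\frac\kappa{N^2}+2+2|g_k|\sqrt{Q_k}\le3+2|g_k|\sqrt{Q_k}.$$

Average over $k$, using Jensen's inequality on the left and Cauchy–Schwarz on the right. This gives

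$$q^2\le\alpha^2(3+2\sqrt{pq})\le\alpha^2(3+2p+q/2).$$

Therefore

$$q\le\frac{\alpha^2}2+\alpha\sqrt{3+2p}\le\frac\alpha2+\alpha\Big(\sqrt3+\frac p{\sqrt3}\Big)\le\frac83\alpha+\frac23p.$$

Substituting in (14) proves (13). □

### 3.3 Discussion

Theorem 3.2 shows that every critical point of $H$ in $\mathcal P$ is nearly optimal, whatever the number and depth of the local minima of $U$. Submodularity is preserved by adding a separable function $\sum_kV_k(x_k)$. In a class closed under such additions, any failure of (1) produces deep traps for the chain.

**Proposition 3.1** *Let $U\in C^2(I)$ violate (1). There are a smooth separable $V$ and a constant $c>0$ such that $\tilde U=U+V$ satisfies (3) and its energy (6) has the following property. If $\kappa=o(N^2)$ and $N$ is large, there is $x^\circ\in\mathcal P$ such that $H$ exceeds $H(x^\circ)+cN$ somewhere on every continuous path in $\mathcal P$ from $x^\circ$ to a state with $\min_i\tilde U(x^i)\le\min\tilde U+c$.*

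*Proof* We may assume that $\partial_1\partial_2U>0$ near an interior point $p$. Choose a small rectangle $[a_1,b_1]\times[a_2,b_2]$ around $(p_1,p_2)$, with the other coordinates fixed at $p_k$. The mixed difference of $U$ over its four corners is positive; call it $12c$. After adding an affine function, the values at

$$(a_1,a_2),\quad(b_1,b_2),\quad(b_1,a_2),\quad(a_1,b_2)$$

are $4c$, $4c$, $0$ and $-4c$, respectively. Now add a large multiple of

$$\sum_{k\le2}(x_k-a_k)^2(x_k-b_k)^2+\sum_{k>2}(x_k-p_k)^2.$$

Put $m_k=(a_k+b_k)/2$, and let

$$E_+=\{x_1>m_1,\ x_2<m_2\},\qquad E_-=\{x_1<m_1,\ x_2>m_2\}.$$

If the multiple is large enough, (3) holds. By compactness we can also ensure that $\tilde U\ge3c$ outside $E_+\cup E_-$ and $\tilde U\ge-c$ on $E_+$. Every point with value at most $\min\tilde U+c$ then lies in $E_-$.

Let $x^\circ$ have all its threads at the corner $(b_1,a_2)$, except for two linear ramps of $\lceil\sqrt\kappa\rceil$ threads leading to the anchors. Then $H(x^\circ)=O(1+\sqrt\kappa)=o(N)$.

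No ordered state has threads in both $E_+$ and $E_-$. The states meeting $E_+$ and those meeting $E_-$ thus form disjoint relatively open sets. A path from one set to the other contains a state in neither, and at that state $H\ge3cN$. □

## 4 Global Behavior

We now apply (13) to the diffusion.

**Theorem 4.1** *Assume (1)–(3). Let $N\ge\Lambda$, $\kappa=\Lambda N$ and $\lambda=\Lambda/(2N)$. For every initial state in $\mathcal P$, every bounded measurable schedule and every $t\ge0$,*

$$\mathbb E\,\mathcal E(X(t))\le4\sqrt{\frac\Lambda N}+\Big(1+\frac\Lambda2\Big)e^{-\lambda t}+3\Lambda N\int_0^te^{-\lambda(t-s)}T(s)\,ds.\tag{15}$$

*In particular, if $T(t)\to0$ at any rate, then $\limsup_{t\to\infty}\mathbb E\,\mathcal E(X(t))\le4\sqrt{\Lambda/N}$.*

*Proof* Itô's formula gives

$$dH(X)=\big(-|\nabla H|^2+T\Delta H\big)dt+\sqrt{2T}\,\nabla H\cdot dW+\nabla H\cdot dK.$$

The last term is nonpositive by Lemma 2.1. The stochastic integral is a martingale, and

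$$\Delta H\le Nn(\Lambda+2\kappa)\le3\Lambda N^2n.$$

By (13), $|\nabla H|^2/(Nn)\ge\lambda(\mathcal E-4\sqrt{\Lambda/N})$. Hence

$$e^{\lambda t}\Big(\mathcal E(X(t))-4\sqrt{\Lambda/N}\Big)-3\Lambda N\int_0^te^{\lambda s}T(s)\,ds$$

is a supermartingale. Finally, $\mathcal E\le1+\Lambda/2$ on $\mathcal P$, because $U-U_*\le n$ and $Q\le n$. □

**Corollary 4.1** *Assume (1)–(3). Let $0<\varepsilon\le1$, $N=\lceil64\Lambda/\varepsilon^2\rceil$, $\kappa=\Lambda N$ and $T\le\varepsilon/(24N^2)$. Then*

$$\mathbb E\,\frac1N\sum_{i=1}^NU(X^i(t))\le U_*+\varepsilon n\qquad\text{for all }t\ge\frac{2N}\Lambda\log\frac{4+2\Lambda}\varepsilon.$$

*Suppose also that, for some $M>0$, every critical point other than a global minimizer has value at least $U_*+Mn$. Then, with probability at least $1-\varepsilon/M$, steepest descent from the best thread at such a time converges to the set of global minimizers.*

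*Proof* The three terms in (15) are at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. By Markov's inequality, the best thread has value below $U_*+Mn$ with the stated probability. The gradient flow of $U$ stays in $I$ and decreases $U$, and its limit points are critical. □

The gap condition is the analog of assumption (4) in [4]. For an absolute error $\eta$, take $\varepsilon=\eta/n$. The number of threads, the time and the inverse temperature needed are then polynomial in $n$, $\Lambda$ and $1/\eta$.

No other choice of $\kappa$ improves the order $N^{-1/2}$ of the mean error.

**Proposition 4.1** *For every $N\ge1$ and $\kappa>0$, there are an objective satisfying (1)–(3) with $n=1$ and $\Lambda=3$, and a critical point $x\in\mathcal P$ of $H$, such that*

$$\frac1N\sum_{i=1}^NU(x^i)-U_*\ge\frac1{202\sqrt N}.$$

*Proof* Let $U_0(u)=u^2(1-u)^2$, and let $x$ minimize its energy over $\mathcal P$. The energy gradient at $x$ lies in the inward normal cone, so it vanishes by Lemma 2.1.

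Define $V$ by $V(0)=0$ and, on each nontrivial interval $[x^i,x^{i+1}]$,

$$V'(u)=-\frac{\delta^i}\pi\sin^2\frac{\pi(u-x^i)}{\delta^i}.$$

Then $V\in C^2$, $|V''|\le1$ and $V'(x^i)=0$. Across the $i$th interval, $V$ drops by $(\delta^i)^2/(2\pi)$. Both functions $U_0\pm V$ satisfy the assumptions, and $x$ is critical for both energies.

At least half of $Q$ comes from gaps on one side of the thread $\lceil N/2\rceil$. If this is the right side, take $U=U_0+V$ and compare with $U(1)$. Otherwise take $U=U_0-V$ and compare with $U(0)$. In both cases the mean error is at least

$$\frac1N\sum_iU_0(x^i)+\frac Q{8\pi}.$$

Suppose $h$ threads lie in $[\frac14,\frac34]$. Then $h+1$ gaps cover this interval, so $Q\ge1/(4(h+1))$. The mean error is therefore at least

$$\frac{9h}{256N}+\frac1{32\pi(h+1)}.$$

The first term suffices if $h\ge\sqrt N$, and the second suffices otherwise. □

## 5 Improved Speed Under Quadratic Growth

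In this section we also assume (5), and we set

$$\theta=\mu/\Lambda\le\tfrac12,\qquad\kappa=\Lambda/\theta^2.$$

The attraction strength no longer depends on $N$. We bound the chain from below by an auxiliary chain along which the minimizer spreads from one end at a fixed speed.

Let $\mathcal P_*=\{z\in\mathcal P:z^N\le x_*\}$. For the auxiliary chain we replace the top anchor by a moving one, and define

$$F^i(z)=-\nabla U(z^i)+\kappa(z^{i+1}-2z^i+z^{i-1}),\qquad z^0=\mathbf 0,\quad z^{N+1}=z^N+\theta(x_*-z^N).\tag{16}$$

Write $r^i=x_*-z^i$ and $\rho_i=|r^i|^2$. We use the weights

$$a=1+\frac{\theta^2}2,\qquad B=\frac a{a-1}\le\frac9{4\theta^2},\qquad A_i=\sum_{j=1}^ia^j\in[a^i,Ba^i],$$

and put $R(z)=\sum_{j=1}^Na^j\rho_j$.

**Lemma 5.1** *If $z\in\mathcal P_*$ and $v=F(z)\ge0$, then*

$$R(z)\le\frac4\Lambda\sum_{i=1}^NA_i\,v^i\cdot r^i+Bn.\tag{17}$$

*Proof* Put $\delta^i=z^{i+1}-z^i\ge0$. We first show that

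$$\delta^i\le\theta r^i\qquad(0\le i\le N).\tag{18}$$

For $i=N$ this is an equality. Suppose it holds for some $i\ge1$. Compare $z^i$ with the point obtained from $x_*$ by changing its $k$th coordinate to $z_k^i$. By (4), (2) and $\nabla U(x_*)=0$, we get $\partial_kU(z^i)\ge-\Lambda r_k^i$. Hence

$$\kappa(\delta^i-\delta^{i-1})=v^i+\nabla U(z^i)\ge-\Lambda r^i.$$

It follows that $\delta^{i-1}\le(\theta+\theta^2)r^i$. Substituting $r^i=r^{i-1}-\delta^{i-1}$ gives $\delta^{i-1}\le\theta r^{i-1}$, which proves (18).

Since $\rho_i-\rho_{i+1}=\delta^i\cdot(r^i+r^{i+1})\ge\delta^i\cdot r^i$, we obtain

$$|\delta^i|^2\le\theta(\rho_i-\rho_{i+1}).\tag{19}$$

Next, Taylor's inequality and (16) give, for $1\le i\le N$,

$$\begin{aligned}U(z^i)-U(z^{i+1})&\le v^i\cdot\delta^i+\kappa(\delta^{i-1}-\delta^i)\cdot\delta^i+\tfrac\Lambda2|\delta^i|^2\\&\le v^i\cdot\delta^i+\tfrac\kappa2\big(|\delta^{i-1}|^2-|\delta^i|^2\big)+\tfrac\Lambda2|\delta^i|^2.\end{aligned}$$

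The moving anchor was chosen so that

$$U(z^{N+1})-U_*\le\tfrac\Lambda2\rho_N=\tfrac\kappa2|\delta^N|^2.$$

Add this to the preceding inequalities for $i=j,\dots,N$. Using (5), (18), (19) and $v\ge0$, we find

$$\mu\rho_j\le\theta\sum_{i=j}^Nv^i\cdot r^i+\frac{\kappa\theta}2(\rho_{j-1}-\rho_j)+\frac{\Lambda\theta}2\rho_j.$$

Since $\mu=\Lambda\theta$, this reads

$$\Lambda\rho_j\le2\sum_{i=j}^Nv^i\cdot r^i+\kappa(\rho_{j-1}-\rho_j).$$

Multiply by $a^j$ and sum over $1\le j\le N$. As $\rho_0\le n$,

$$\Lambda R\le2\sum_iA_i\,v^i\cdot r^i+\kappa an+\kappa(a-1)R.$$

Finally, $\kappa(a-1)=\Lambda/2$ and $2\kappa a/\Lambda=B$, which gives (17). □

We also need Kamke's comparison principle [22, Chap. 3]. Let $F$ be a $C^1$ vector field on a box, and suppose its Jacobian has nonnegative off-diagonal entries. If $\dot z=F(z)$, $\dot x\ge F(x)$ and $z(0)\le x(0)$, then $z(t)\le x(t)$ for all $t\ge0$. Moreover, $F(z(0))\ge0$ implies $F(z(t))\ge0$ for all $t\ge0$.

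**Theorem 5.1** *Assume (1)–(3) and (5). Let $\kappa=\Lambda/\theta^2$, $t_0=3N/\Lambda$ and $d_j=\min\{j,N+1-j\}$. For every initial state in $\mathcal P$, every bounded measurable schedule, every $1\le j\le N$ and every $t\ge t_0$,*

$$\mathbb E|X^j(t)-x_*|^2\le\frac{44\,n}{\theta^4}\,e^{-\theta^2d_j/3}+4Nn\,e^{6N}\int_{t-t_0}^tT(s)\,ds.\tag{20}$$

*Proof* We first treat the noise-free flow $\dot x=-\nabla H(x)$.

The field $F$ leaves $\mathcal P_*$ invariant. On a face $\delta_k^i=0$ with $i<N$, the computation in Lemma 2.1 applies, because $\delta^N=\theta r^N\ge0$. On a face $r^N_k=0$, (4) gives $\partial_kU(z^N)\ge0$, so $F^N_k\le0$.

Let $z(t)$ solve $\dot z=F(z)$ with all threads initially at $\mathbf 0$. By (1), the comparison principle applies. By (3), $F(z(0))\ge0$, so $F(z(t))\ge0$ for all $t$. The moving anchor never exceeds $\mathbf 1$, so $\dot x\ge F(x)$. Hence $z(t)\le x(t)$.

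Put $S=\sum_iA_i\rho_i$, so that $R\le S\le BR$. Lemma 5.1 gives

$$\dot S=-2\sum_iA_i\,v^i\cdot r^i\le-\frac\Lambda2(R-Bn)\le-\frac\Lambda{2B}(S-B^2n).$$

We have $S(0)\le B^2a^Nn$ and $\Lambda t_0/(2B)\ge\frac23\theta^2N\ge N\log a$. Therefore $S(t_0)\le2B^2n\le11n\theta^{-4}$. Since $\log a\ge\theta^2/3$,

$$|(x_*-x^j(t_0))_+|^2\le\rho_j(t_0)\le11n\theta^{-4}e^{-\theta^2j/3}.$$

The substitution $x\mapsto\mathbf 1-x$, $j\mapsto N+1-j$ preserves all assumptions and gives the matching bound for $(x^j-x_*)_+$. Thus, from every initial state,

$$|x^j(t_0)-x_*|^2\le22n\theta^{-4}e^{-\theta^2d_j/3}.\tag{21}$$

To include the noise, start the flow $x$ from $X(t-t_0)$ at time $t-t_0$. We have $\nabla^2H\succeq-\Lambda\,\mathrm{Id}$. By convexity of $\mathcal P$, $(X-x)\cdot\nu\le0$ for every inward normal $\nu$ at $X$. Itô's formula and Gronwall's inequality therefore give

$$\mathbb E|X(t)-x(t)|^2\le2Nn\,e^{2\Lambda t_0}\int_{t-t_0}^tT(s)\,ds.$$

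Combining this with (21) and $|u+w|^2\le2|u|^2+2|w|^2$ proves (20). □

**Corollary 5.1** *In the setting of Theorem 5.1, let $0<\eta\le1$,*

$$J=\Big\lceil\frac3{\theta^2}\log\frac{88n}{\theta^4\eta^2}\Big\rceil,\qquad N=2J-1.$$

*If $T(t)\to0$, then $\mathbb E|X^J(t)-x_*|^2\le\eta^2$ for all large $t$. If $T(t)\le e^{-\Lambda t}$, this holds for all $t\ge11N/\Lambda$.*

*Proof* The first term in (20) is at most $\eta^2/2$, and the second tends to zero. For the exponential schedule and $t\ge11N/\Lambda$, the second term is at most $4Nn\,e^{-2N}\le4n\,e^{-N}\le\eta^2/2$. □

## 6 Illustration: A Discrete Implementation

A short running time in continuous time could conceal a large cost of discretization. We show that this does not happen for the noise-free chain. One round replaces $x$ by the solution $\hat x$ of

$$\hat x^i-\frac\kappa\Lambda\big(\hat x^{i+1}-2\hat x^i+\hat x^{i-1}\big)=G(x^i),\qquad G(u)=u-\frac{\nabla U(u)}\Lambda,\tag{22}$$

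with anchors $\mathbf 0$ and $\mathbf 1$. A round takes $N$ parallel gradient evaluations and $n$ tridiagonal solves of size $N$.

**Theorem 6.1** *Assume (1)–(3). Let $x_{(m)}$ be the state after $m$ rounds, starting anywhere in $\mathcal P$.*

*(a) If $N\ge\Lambda$ and $\kappa=\Lambda N$, then*

$$\mathcal E(x_{(m)})\le4\sqrt{\Lambda/N}+\Big(1+\frac\Lambda2\Big)\Big(1+\frac1{16N}\Big)^{-m}.$$

*Hence, for $0<\varepsilon\le1$, a mean error of $\varepsilon n$ costs $O(\Lambda^2\varepsilon^{-4}\log(2\Lambda/\varepsilon))$ gradient evaluations in every dimension.*

*(b) If (5) holds and $\kappa=\Lambda/\theta^2$, then for $m>5N$,*

$$|x_{(m)}^j-x_*|^2\le92n\theta^{-4}e^{-\theta^2d_j/3}.$$

*Hence, for $0<\eta\le1$, locating $x_*$ to within $\eta$ costs $O(\theta^{-4}\log^2(n/(\theta\eta)))$ gradient evaluations.*

*Proof* By (1) and (2), the Jacobian of $G$ has nonnegative entries. With (3), this makes $G$ an order-preserving map of $I$ into itself.

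Taking differences in (22) shows that the new gaps satisfy

$$\hat\delta^i+\frac\kappa\Lambda\sum_{i'}(\hat\delta^i-\hat\delta^{i'})\ge0,$$

where $i'$ ranges over the neighbors of $i$ in $\{0,\dots,N\}$. At an index minimizing $\hat\delta^i_k$, the $k$th coordinate of the sum is nonpositive. So all gaps are nonnegative and $\hat x\in\mathcal P$. Equation (22) also gives

$$-g^i(\hat x)=\Lambda\big(G(\hat x^i)-G(x^i)\big).\tag{23}$$

(a) Replace each term $U$ in $H$ by its upper Taylor bound at $x^i$ with curvature $\Lambda$. The result is a $\Lambda$-strongly convex majorant of $H$ that equals $H$ at $x$ and is minimized at $\hat x$. Thus

$$H(x)-H(\hat x)\ge\frac\Lambda2|\hat x-x|^2\ge\frac{|\nabla H(\hat x)|^2}{8\Lambda},$$

where we used (23) and the fact that $G$ is $2$-Lipschitz. By (13),

$$\mathcal E(x)-\mathcal E(\hat x)\ge\frac{\mathcal E(\hat x)-4\sqrt{\Lambda/N}}{16N}.$$

Iterating proves (a).

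(b) Let $z_{(m)}$ follow (22) with the moving anchor of (16), starting with all threads at $\mathbf 0$. The matrix of this linear system is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and the update preserves order.

Induction shows that $z_{(m)}$ is nondecreasing in $m$, that its threads stay below $x_*$, and that $z_{(m)}\le x_{(m)}$. Since $\hat\delta^N=\theta\hat r^N\ge0$, the argument for the gaps gives $z_{(m)}\in\mathcal P_*$. For consecutive iterates $z$ and $\hat z$, as in (23),

$$v^i:=F^i(\hat z)=\Lambda\big(G(\hat z^i)-G(z^i)\big)\ge0.$$

So Lemma 5.1 applies at $\hat z$.

The map $G$ is the gradient of the convex function $C(u)=|u|^2/2-U(u)/\Lambda$. Define

$$D(u)=C(x_*)-C(u)-G(u)\cdot(x_*-u).$$

Then $0\le D(u)\le|x_*-u|^2$. Convexity of $C$ gives

$$D(z^i)-D(\hat z^i)\ge\big(G(\hat z^i)-G(z^i)\big)\cdot\hat r^i=\frac{v^i\cdot\hat r^i}\Lambda.$$

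Put $S_m=\sum_iA_iD(z_{(m)}^i)$. By (17),

$$\frac{S_{m+1}}B\le R(z_{(m+1)})\le4(S_m-S_{m+1})+Bn.$$

Consequently,

$$S_{m+1}-B^2n\le\Big(1+\frac1{4B}\Big)^{-1}(S_m-B^2n).$$

We have $S_0\le B^2a^Nn$ and $(1+1/(4B))^5\ge1+5\theta^2/9\ge a$. Hence $S_m\le2B^2n$ for $m\ge5N$, and then

$$R(z_{(m+1)})\le9B^2n\le46n\theta^{-4}.$$

The comparison and symmetry arguments leading to (21) complete the proof. □

### 6.1 Rastrigin Problem

One test problem in [4] is the Rastrigin function

$$\sum_k\big(x_k^2+10-10\cos2\pi x_k\big),\qquad x\in[-5.12,5.12]^n,$$

which has $11^n$ local minima. It is submodular, it is bounded below by $|x|^2$, and its steepest descent direction points into the box. After rescaling, it satisfies (1)–(3) and (5) with constants independent of $n$. The same is true after adding a coupling $\sum_{k,l}J_{kl}(x_k-x_l)^2$, for any symmetric nonnegative matrix $J$ with bounded row sums.

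For all these objectives, $O(\log(2n/\eta))$ threads reach the $\eta$-neighborhood of the global minimizer from any ordered start, using $O(\log^2(2n/\eta))$ gradient evaluations. The implied constants are large, and we make no claim about numerical performance.

## 7 Conclusions

For smooth submodular objectives, attraction between neighbors combined with an order-preserving repulsion removes every trap whose mean error per coordinate exceeds $4\sqrt{\Lambda/N}$. Slow cooling is then unnecessary. For fixed regularity constants, the number of threads is independent of the dimension at a given error per coordinate. Under quadratic growth, logarithmically many threads locate the minimizer itself. Annealing without attraction needs exponential work on the same class.

Two questions remain. The temperatures allowed by (15) and (20) are probably much lower than necessary, since our proofs treat the noise only as a disturbance. Also, Proposition 3.1 shows that a single ordered chain is tied to submodularity. It would be interesting to find other interaction patterns that satisfy an inequality like (13) on other nonconvex classes.
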